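# KOO Selection versus Exhaustive Search in Large-dimensional Regression: Efficiency and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knock-one-out (KOO) statistics are a scalable substitute for a search through all submodels of a multivariate regression. We ask how the two procedures compare when each must keep a fixed fraction of the $k$ predictors, with $p$ responses, $n$ observations, $p/n\to c$ and $k/n\to\alpha$. For an arbitrary design and errors with finite fourth moments, we reduce the likelihood optimum over any family of models containing the true one to that of an explicit Gaussian process. For i.i.d. designs we then find the exact gain in fit made by each procedure. KOO never attains the optimum, but it always attains more than the fraction $\sqrt{(1-\alpha)(1-\alpha-c)/(1-c)}$ of it, and this constant is sharp. The procedures also differ in stability. Withdrawing one spurious candidate changes $o(n)$ of the variables chosen by KOO. For normal designs it changes order $n$ of the variables chosen by exhaustive search, with probability bounded away from zero on average over the number of candidates.

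## 1. Introduction

A central task in multivariate regression is to decide which predictors to keep. Consider the model
$$
Y=X\Theta+E\Sigma^{1/2},
$$
where $Y$ is the $n\times p$ response matrix, $X=(x_1,\dots,x_k)$ is the $n\times k$ design, $E=(e_1,\dots,e_p)$ holds the standardized errors, and $\Sigma$ is positive definite. A model is a subset $\mathbf j$ of $[k]=\{1,\dots,k\}$. The true model $\mathbf j_*$ indexes the nonzero rows of $\Theta$, and the other variables are called spurious.

Likelihood criteria such as AIC and BIC compare models of equal size by the determinant of the residual covariance matrix. Minimizing it by exhaustive search takes exponentially many fits. The KOO method instead deletes one predictor at a time from the full model and keeps those whose deletion costs most. The idea is due to Nishii, Bai and Krishnaiah (1988). Its consistency in high dimensions was studied by Bai, Fujikoshi and Hu (2018) and Oda and Yanagihara (2020). Bai, Choi, Fujikoshi and Hu (2026), cited below as BCFH, derived the limits and fluctuations of the KOO statistics when $p$, $k$ and $n$ grow together. They proposed a bootstrap threshold, and Sakurai, Yamada and Fujikoshi (2025) gave an alternative threshold. For exhaustive AIC, BIC and $C_p$, see Bai, Choi, Fujikoshi and Hu (2022).

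These works ask whether a procedure finds $\mathbf j_*$. They do not say how well KOO imitates exhaustive search when the selected model is much larger than $\mathbf j_*$. This happens in screening, and also with information thresholds: in Table 1 of BCFH, the AIC threshold can retain over half of the spurious variables. BCFH also observe that KOO is very stable, and subset selection has long been regarded as unstable (Breiman, 1996). We therefore ask: *at equal model size, how much of the fit of exhaustive search does KOO recover, and is it provably more stable?*

Answering this requires control of exponentially many dependent determinants. Joint central limit theorems, such as those of BCFH and Dumitriu and Paquette (2018), cover a fixed number of statistics. The Gaussian approximation of Chernozhukov, Chetverikov and Kato (2013) needs the logarithm of their number to be a small power of $n$. Cai, Jiang and Li (2021) and Dong, Jiang, Pham and Yao (2026) optimize over principal minors of random matrices, but study extreme eigenvalues. We borrow tools from spin glass theory, as Dembo, Montanari and Sen (2017) did for extremal cuts of graphs.

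The paper makes three contributions. (1) We prove a Gaussian reduction for exhaustive search that holds for every design under finite fourth moments of the errors. (2) For i.i.d. designs, we determine the efficiency of KOO relative to exhaustive search and its sharp lower bound. (3) We show that KOO is stable under the withdrawal of a single candidate and that, for normal designs, exhaustive search is not.

Section 2 states the Gaussian reduction. Section 3 compares the two selection rules, and Section 4 gives numerical values. The instability of exhaustive search is proved under normality in Section 5. The Appendix contains the proofs for general distributions.

## 2. Knock-out statistics

### 2.1. Notation and preliminaries

Let $c_n=p/n$, $\alpha_n=k/n$ and $k_*=|\mathbf j_*|$. Let $X_{\mathbf j}=(x_j,\,j\in\mathbf j)$, let $Q_{\mathbf j}$ be the projection onto the orthogonal complement of its columns, and put $\widehat\Sigma_{\mathbf j}=n^{-1}Y'Q_{\mathbf j}Y$. We drop the subscript for the full model. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$, and $\circ$ is the Hadamard product. The letter $\zeta$ denotes a standard normal variable and $\varphi$ its density. Constants $K$ may change from line to line but do not depend on $n$.

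The KOO statistic of variable $j$, and the cost of knocking out all variables outside $\mathbf j$, are
$$
\mathcal K_j=\operatorname{tr}(\widehat\Sigma^{-1}\widehat\Sigma_{[k]\setminus j})-p,
\qquad
\mathcal W_{\mathbf j}=\log|\widehat\Sigma_{\mathbf j}|-\log|\widehat\Sigma| .
$$
They are related by $\mathcal W_{[k]\setminus j}=\log(1+\mathcal K_j)$.

Let $\mathcal J=\{\mathbf j:\mathbf j_*\subset\mathbf j\subset[k]\}$. For $\mathbf j\in\mathcal J$ we have $n\widehat\Sigma_{\mathbf j}=\Sigma^{1/2}E'Q_{\mathbf j}E\Sigma^{1/2}$, so $\mathcal W_{\mathbf j}$ is free of $\Theta$ and $\Sigma$. Let $R_l(\mathbf j)$ project onto the orthogonal complement of $X_{\mathbf j},e_1,\dots,e_l$. Gram–Schmidt orthogonalization gives
$$
|E'Q_{\mathbf j}E|=\prod_{l=0}^{p-1}e_{l+1}'R_l(\mathbf j)e_{l+1}
=\frac{|(X_{\mathbf j},E)'(X_{\mathbf j},E)|}{|X_{\mathbf j}'X_{\mathbf j}|}. \tag{2.1}
$$
The natural centering for a model of size $m$ is therefore
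$$
\mu_n(m)=\sum_{l=0}^{p-1}\log\frac{n-m-l}{n-k-l}.
$$

### 2.2. Asymptotic properties of the knock-out statistics

We use the following conditions.

- **(C1)** $c_n\to c\in(0,1)$ and $\alpha_n\to\alpha\in[0,1)$, with $\alpha+c<1$.
- **(C2)** The entries of $E$ are i.i.d. from a fixed law with mean zero, variance one and fourth moment $3+\tau<\infty$.
- **(C3)** $X$ is non-random and has rank $k$.

For orthogonal projections $R$ and $\tilde R$, define
$$
u(R,\tilde R)=\frac{n\operatorname{tr}(R\tilde R)}{\operatorname{tr}R\,\operatorname{tr}\tilde R},
\qquad
v(R,\tilde R)=\frac{n\operatorname{tr}(R\circ\tilde R)}{\operatorname{tr}R\,\operatorname{tr}\tilde R}.
$$

**Theorem 2.1.** *Assume (C1)–(C3). There is a centered Gaussian process $(G_{\mathbf j})_{\mathbf j\in\mathcal J}$ with*
$$
\mathbb E\,G_{\mathbf i}G_{\mathbf j}=-2\log\{1-c_nu(Q_{\mathbf i},Q_{\mathbf j})\}+\tau c_nv(Q_{\mathbf i},Q_{\mathbf j}). \tag{2.2}
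$$
*For any non-random nonempty families $\mathcal S_n\subset\mathcal J$ and any non-random penalties $\pi_n:\mathcal S_n\to\mathbb R$,*
$$
\min_{\mathbf j\in\mathcal S_n}\{\mathcal W_{\mathbf j}-\mu_n(|\mathbf j|)+\pi_n(\mathbf j)\}
=\mathbb E\min_{\mathbf j\in\mathcal S_n}\{G_{\mathbf j}+\pi_n(\mathbf j)\}+o_p(\sqrt n).
$$

### 2.3. Remarks on the theorem

**Remark 2.2.** A single $\mathcal W_{\mathbf j}$ fluctuates on the scale $1$, and a search over exponentially many models acts on the scale $\sqrt n$. The theorem identifies the effect of the search on that scale. It assumes nothing about the conditioning or the leverages of $X$.

**Remark 2.3.** The optimum depends on events of exponentially small probability, yet only four moments are assumed. This is possible because positive quadratic forms have sub-Gaussian lower tails (Lemma A.1). Their heavy upper tails can be placed in one term common to all models.

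## 3. Selection by KOO and by exhaustive search

We now take a random design, as in Setting I of BCFH.

- **(C4)** $X$ is independent of $E$. Its entries are i.i.d. from a fixed nondegenerate law with finite fourth moment.
- **(C5)** $\alpha>0$, $k_*=o(n)$, and the model size $m$ satisfies $m/k\to s\in(0,1)$.

Let $\mathcal J_m$ consist of the models in $\mathcal J$ of size $m$. The two selections are
$$
\hat{\mathbf j}^K=\operatorname*{arg\,max}_{\mathbf j\in\mathcal J_m}\sum_{j\in\mathbf j}\mathcal K_j,
\qquad
\hat{\mathbf j}^E=\operatorname*{arg\,min}_{\mathbf j\in\mathcal J_m}\mathcal W_{\mathbf j}.
$$
Define the *gain* of a model by $\mathcal G(\mathbf j)=\{\mu_n(m)-\mathcal W_{\mathbf j}\}/\sqrt n$. A model chosen without looking at the data has gain $o_p(1)$.

Put $t=s\alpha$, define $z$ by $\mathbb P(\zeta>z)=s$, and let
$$
\vartheta(w)=\frac{2c}{(1-w)(1-w-c)},\qquad w\le\alpha .
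$$
The gain of exhaustive search also involves the function
$$
\xi(x)=2\sum_{r\ge1}\frac{\rho_1^r-\rho_2^r}{r}x^r,\qquad
\rho_1=\frac{\alpha}{\alpha+4(1-t-c)},\quad \rho_2=\frac{\alpha}{\alpha+4(1-t)},
$$
which satisfies $\xi'(x)=\frac\alpha4\vartheta\big(t-\frac\alpha4(1-x)\big)$. For a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$, let $\Psi_\gamma$ solve the Parisi equation
$$
\partial_q\Psi+\tfrac12\xi''(q)\{\partial_y^2\Psi+\gamma(q)(\partial_y\Psi)^2\}=0,\qquad \Psi(1,y)=|y|,
$$
and set
$$
\mathcal P(h)=\inf_\gamma\Big\{\mathbb E\,\Psi_\gamma\big(0,h+\sqrt{\xi'(0)}\,\zeta\big)-\frac12\int_0^1q\,\xi''(q)\gamma(q)\,dq\Big\}. \tag{3.1}
$$

**Theorem 3.1.** *Assume (C1), (C2), (C4) and (C5). The following limits hold in probability.*

*(i) For exhaustive search, $\mathcal G(\hat{\mathbf j}^E)\to g_E:=\sqrt\alpha\,\inf_{h\in\mathbb R}\{\mathcal P(h)-(2s-1)h\}$, and*
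$$
\alpha\varphi(z)\sqrt{\vartheta(st)}\ \le\ g_E\ <\ \alpha\varphi(z)\sqrt{\vartheta(t)}. \tag{3.2}
$$

*(ii) For KOO, $\mathcal G(\hat{\mathbf j}^K)\to g_K:=\alpha\varphi(z)\,\vartheta(t)/\sqrt{\vartheta(\alpha)}$.*

**Corollary 3.2.** *Under the same conditions,*
$$
\sqrt{\frac{\vartheta(t)}{\vartheta(\alpha)}}<\frac{g_K}{g_E}\le\frac{\vartheta(t)}{\sqrt{\vartheta(\alpha)\vartheta(st)}}<1,
\qquad
\inf_{0<s<1}\frac{g_K}{g_E}=\sqrt{\frac{(1-\alpha)(1-\alpha-c)}{1-c}} .
$$
*The infimum is the limit as $s\to0$. Moreover, for some $\delta>0$, $|\hat{\mathbf j}^K\triangle\hat{\mathbf j}^E|>\delta n$ with probability tending to one.*

We turn to stability. Label the variables so that $\mathbf j_*=[k_*]$. For $m\le i\le k$, let $\hat{\mathbf j}^K_i$ and $\hat{\mathbf j}^E_i$ be the selections of size $m$ computed when only $x_1,\dots,x_i$ are available. Passing from $i$ to $i-1$ withdraws one spurious candidate.

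**Theorem 3.3.** *Assume (C1), (C2), (C4) and (C5).*

*(i) For KOO,*
$$
\max_{m<i\le k}\mathbb E\,|\hat{\mathbf j}^K_i\triangle\hat{\mathbf j}^K_{i-1}|=o(n).
$$

*(ii) If the entries of $X$ are standard normal, there is $\delta=\delta(\alpha,c,s)>0$ such that, for all large $n$,*
$$
\frac1n\sum_{i=m+1}^k\mathbb P\big(|\hat{\mathbf j}^E_i\triangle\hat{\mathbf j}^E_{i-1}|>\delta n\big)\ge\delta .
$$

Thus, as candidates are withdrawn one by one, exhaustive search makes order $n^2$ replacements in expectation, the largest order possible. Known chaos results for spin glass ground states, such as those of Chen, Handschy and Lerman (2018), perturb all of the randomness. Here only one of the $k$ predictors is touched. Part (ii) is an average over $i$, and we do not prove it for each individual $i$.

**Remark 3.4.** The restriction to $\mathcal J$ is vacuous if $\mathbf j_*$ is empty. If the signal strengths in Theorem 2.1 of BCFH are bounded away from zero, that theorem shows that KOO ranks the true variables first. If $k_*=o(\sqrt n)$, the restriction does not affect $g_E$. Indeed, $\mathcal W_{\mathbf j}\ge\mathcal W_{\mathbf j\cup\mathbf j_*}$, and on the event (A.1) below, deleting a spurious variable from a model in $\mathcal J$ raises $\mathcal W$ by at most a constant.

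**Remark 3.5.** The gains come entirely from the choice among spurious variables. So $g_K/g_E$ measures how well KOO solves the optimization problem, and it also shows that KOO inflates the fitted likelihood less than exhaustive search does.

## 4. Numerical values

Table 1 evaluates Corollary 3.2 at the dimension ratios used in the simulations of BCFH.

| $(\alpha,c)$ | $(0.2,0.2)$ | $(0.2,0.4)$ | $(0.4,0.2)$ | $(0.4,0.4)$ |
|---|---|---|---|---|
| Limit as $s\to0$ | 0.775 | 0.730 | 0.548 | 0.447 |
| Bounds at $s=1/2$ | 0.87–0.93 | 0.84–0.91 | 0.70–0.82 | 0.61–0.73 |

*Table 1. The efficiency $g_K/g_E$, computed from the formulas. The bounds are rounded outward.*

## 5. Proof of Theorem 3.3(ii) under normality

We add one candidate at a time, as in the cavity scheme of Aizenman, Sims and Starr (2003). We show that a stable optimum would collect the full upper bound in (3.2), which is impossible. Throughout, condition on the event that $E$ has full column rank. It is independent of $X$, and its probability tends to one. Write $\mathbf j_i=\hat{\mathbf j}^E_i$.

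**Step 1. Adding one variable.** Let $\Lambda_{\mathbf j}=\log|\widehat\Sigma_{\mathbf j}|-\log|\widehat\Sigma_{\mathbf j_*}|$. By (2.1), for $\mathbf j\in\mathcal J$ and $i\notin\mathbf j$,
$$
\Lambda_{\mathbf j}-\Lambda_{\mathbf j\cup i}=\ell_{\mathbf j}(x_i),\qquad
\ell_{\mathbf j}(x)=\log\|Q_{\mathbf j}x\|^2-\log\|R_p(\mathbf j)x\|^2 .
$$
Given everything except $x_i$, the variable $e^{-\ell_{\mathbf j}(x_i)}$ has the beta law with parameters $(n-|\mathbf j|-p)/2$ and $p/2$. In particular there are almost surely no ties, so exchangeability gives
$$
\mathbb P(i\in\mathbf j_i)=s_i:=\frac{m-k_*}{i-k_*}.
$$
For $|\mathbf j|=m$, the variable $\sqrt n(\ell_{\mathbf j}-\mathbb E\ell_{\mathbf j})$ converges to $N(0,\vartheta(t))$ in law and in second moment.

The variables $\Lambda_{\mathbf j}$, $\mathbf j\in\mathcal J_m$, share one law, that of a sum of independent log-beta variables. The cumulant generating function of each summand has second derivative at most $K/n$ on $[-\sqrt n,\sqrt n]$. Hence
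$$
\mathbb P\Big(\max_{\mathbf j\in\mathcal J_m}|\Lambda_{\mathbf j}-\mathbb E\Lambda_{\mathbf j}|>y\sqrt n\Big)\le2^{k+1}e^{(K-y)n},
$$
which gives uniform integrability on the scale $\sqrt n$. Put $D_i=\sqrt n(\Lambda_{\mathbf j_{i-1}}-\Lambda_{\mathbf j_i})\ge0$. Since $\mathbf j_m=[m]$ has gain $o_p(1)$, Theorem 3.1(i) yields
$$
\frac1n\sum_{i=m+1}^k\mathbb ED_i\to g_E. \tag{5.1}
$$

**Step 2. Models close to the previous optimum.** Fix a small $\delta>0$ and an index $i$. Let $\mathcal F$ be generated by $E,x_1,\dots,x_{i-1}$. Let $\mathcal B$ consist of the models $\mathbf j\in\mathcal J_{m-1}$ with $\mathbf j\subset[i-1]$ and $|\mathbf j\triangle\mathbf j_{i-1}|\le\delta n$. Define
$$
T=\sqrt n\max_{\mathbf j\in\mathcal B}\{\Lambda_{\mathbf j_{i-1}}-\Lambda_{\mathbf j}+\ell_{\mathbf j}(x_i)\},
\qquad
\pi_i=\mathbb P(|\mathbf j_i\triangle\mathbf j_{i-1}|>\delta n).
$$
If $i\in\mathbf j_i$ and $|\mathbf j_i\triangle\mathbf j_{i-1}|\le\delta n$, then $\mathbf j_i\setminus i\in\mathcal B$ and $T\ge0$. Therefore
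$$
D_i\ge T_+,\qquad \mathbb P(T\ge0)\ge s_i-\pi_i. \tag{5.2}
$$

For projections $P$ and $\tilde P$,
$$
\big\|\nabla\big(\log\|Px\|^2-\log\|\tilde Px\|^2\big)\big\|=\frac{2\|(P-\tilde P)x\|}{\|Px\|\,\|\tilde Px\|}.
$$
Apply this at $x=x_i$ to the pairs $(Q_{\mathbf j},Q_{\mathbf j_{i-1}})$ and $(R_p(\mathbf j),R_p(\mathbf j_{i-1}))$, for $\mathbf j\in\mathcal B$.

The denominator is at least $\|R_p([i-1])x_i\|^2$. This is a chi-square variable with at least $n-k-p$ degrees of freedom, so its reciprocal has fourth moment $O(n^{-4})$. Each difference $P-\tilde P$ has norm at most one and rank at most $\delta n$, and $|\mathcal B|\le(e/\delta)^{\delta n}$. Chi-square tail bounds then give
$$
\mathbb E\big[\max_{\mathcal B}\|(P-\tilde P)x_i\|^4\,\big|\,\mathcal F\big]\le K\{n\delta\log(e/\delta)\}^2 .
$$
By the Cauchy–Schwarz and Gaussian Poincaré inequalities,
$$
\operatorname{Var}\big(T-\sqrt n\,\ell_{\mathbf j_{i-1}}(x_i)\,\big|\,\mathcal F\big)\le K\delta\log(e/\delta).
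$$

The variable $\ell_{\mathbf j_{i-1}}(x_i)$ is independent of $\mathcal F$, and its law does not depend on $i$. Couple it to a normal variable by quantiles. For large $n$ we obtain
$$
T=\lambda+\sqrt{\vartheta(t)}\,\zeta+\rho,\qquad \mathbb E\rho^2\le\varepsilon^3. \tag{5.3}
$$
Here $\lambda$ is $\mathcal F$-measurable, $\zeta$ is independent of $\mathcal F$, and $\varepsilon=\{K\delta\log(e/\delta)\}^{1/3}<1$.

**Step 3. The gain of a stable optimum.** Define $L$ on $(0,1)$ by
$$
L(\mathbb P(\zeta>y))=\mathbb E(\zeta-y)_+=\varphi(y)-y\,\mathbb P(\zeta>y),
$$
and put $L=0$ on $(-\infty,0]$. Its derivative at $\mathbb P(\zeta>y)$ is Mills' ratio $\mathbb P(\zeta>y)/\varphi(y)$, which decreases in $y$. So $L$ is nondecreasing and convex.

By (5.2), (5.3) and Chebyshev's inequality,
$$
\mathbb P\big(\lambda+\varepsilon+\sqrt{\vartheta(t)}\,\zeta\ge0\big)\ge s_i-\pi_i-\varepsilon .
$$
Conditioning on $\mathcal F$ and applying Jensen's inequality to $L$, we get
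$$
\mathbb ED_i\ge\mathbb E\big(\lambda+\varepsilon+\sqrt{\vartheta(t)}\,\zeta\big)_+-2\varepsilon
\ge\sqrt{\vartheta(t)}\,L(s_i-\pi_i-\varepsilon)-2\varepsilon. \tag{5.4}
$$

If $\mathbb P(\zeta>y(a))=t/a$, then $a\varphi(y(a))$ has derivative $L(t/a)$. Thus $\int_t^\alpha L(t/a)\,da=\alpha\varphi(z)$. By the strict inequality in (3.2), we can fix $t'\in(t,\alpha)$ such that
$$
\omega:=\sqrt{\vartheta(t)}\int_{t'}^\alpha L(t/a)\,da-g_E>0 .
$$
For $i\ge t'n$ the numbers $s_i$ stay away from one, so $L$ is Lipschitz on the relevant range. Sum (5.4) over these $i$, use $D_i\ge0$ for the others, and compare with (5.1). This gives
$$
\omega\le K\Big(\varepsilon+\liminf_{n\to\infty}\frac1n\sum_i\pi_i\Big),
$$
with $K$ independent of $\delta$. Choosing $\delta$ so small that $K(\varepsilon+\delta)<\omega$ completes the proof. ∎

## Appendix A. Proofs for general distributions

By Lemma A.5, there is $\eta>0$ such that $n-k-p\ge\eta n$ for large $n$ and the event
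$$
\Omega_n=\{\lambda_{\min}(E'QE)\ge\eta n,\ \|E\|^2\le4n\} \tag{A.1}
$$
has probability tending to one. For symmetric $n\times n$ matrices put
$$
Z_l(A)=\frac{e_l'Ae_l-\operatorname{tr}A}{\sqrt n},\qquad
\langle A,B\rangle=\frac{2\operatorname{tr}(AB)+\tau\operatorname{tr}(A\circ B)}n,
$$
and write $Z=Z_1$. For non-random matrices, $\mathbb EZ(A)Z(B)=\langle A,B\rangle$.

### A.1. Exponentially many quadratic forms

**Lemma A.1.** *If $0\preceq A\preceq I$, then $\mathbb Ee^{-\beta Z(A)}\le e^{K\beta^2}$ for all $\beta\ge0$. Consequently $\mathbb E\exp\{aZ(A)_-^2\}\le2$ for a constant $a>0$.*

*Proof.* Let $\chi$ be the characteristic function of an entry of $E$. Symmetrization and the bound $\cos y\le1-y^2/2+y^4/24$ give $|\chi(y)|^2\le1-y^2+K_0y^4$. Hence $|\chi|\le e^{-\psi}$, where $\psi(y)=\frac12(y^2-K_0y^4)_+$. Note that $|\psi'(y)|\le|y|$.

Let $\lambda=\beta/\sqrt n$, let $g\sim N(0,I_n)$, and put $y=\sqrt{2\lambda}A^{1/2}g$ and $f(g)=\sum_i\psi(y_i)$. Then
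$$
\mathbb Ee^{-\lambda e_1'Ae_1}=\mathbb E\prod_i\chi(y_i)\le\mathbb Ee^{-f(g)} .
$$
Moreover, $\mathbb Ef\ge\lambda\operatorname{tr}A-6K_0\lambda^2n$ and $\|\nabla f\|\le2\lambda\|g\|$. For $\lambda\le1/5$, Lemma A.7(i) gives
$$
\mathbb Ee^{-(f-\mathbb Ef)}\le(1-\pi^2\lambda^2)^{-n/2}\le e^{\pi^2\lambda^2n},
$$
which proves the first claim in this range. For $\lambda>1/5$, use $-\beta Z(A)\le\lambda n\le5\beta^2$. The second claim follows by integrating the resulting tail bound. ∎

The next lemma approximates an average by finitely many samples, a standard device for spin glasses (compare Panchenko, 2014, Lemma 3). We write $\nu(\cdot)$ for the average under $\nu$.

**Lemma A.2.** *Fix $\beta,\kappa>0$. Let $\nu$ be a probability measure on a finite set. Let $A_\sigma$ be non-random symmetric matrices with $\|A_\sigma\|\le\kappa$, and let $(g_\sigma)$ be centered Gaussian with variances at most $(2+|\tau|)\kappa^2$. Then $\log\nu(e^{\beta Z(A_\sigma)})$ and $\log\nu(e^{\beta g_\sigma})$ have second moments at most $K$.*

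*For each $\varepsilon>0$ there are $\delta>0$ and $n_0$, independent of $\nu$, $A$ and $g$, with the following property. The means of the two logarithms differ by at most $\varepsilon$ whenever $n\ge n_0$ and $\max_{\sigma,\sigma'}|\langle A_\sigma,A_{\sigma'}\rangle-\mathbb Eg_\sigma g_{\sigma'}|\le\delta$.*

*Proof.* Write $Z(A_\sigma)=\kappa Z(I)+y_\sigma$, where $y_\sigma=-Z(\kappa I-A_\sigma)$. By Lemma A.1, $\mathbb Ee^{2\beta y_\sigma}\le K$. Draw $\sigma_1,\dots,\sigma_q$ independently from $\nu$, and put
$$
U=\nu(e^{\beta y_\sigma}),\qquad U_q=\frac1q\sum_{i\le q}e^{\beta y_{\sigma_i}} .
$$
Then $\mathbb E(U-U_q)^2\le K/q$. Since $\beta\nu(y_\sigma)\le\log U\le U$, we have $\mathbb E\log^2U\le K$, and likewise for $U_q$. As $Z(I)$ has bounded variance, the second moment bound follows.

If both $U$ and $U_q$ exceed $q^{-1/4}$, then $|\log U-\log U_q|\le q^{1/4}|U-U_q|$. The complementary event has probability at most $K/\log^2q$. By the Cauchy–Schwarz inequality,
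$$
\mathbb E|\log U-\log U_q|\le K/\log q .
$$
The common term $\kappa Z(I)$ cancels in this difference, so the bound also holds with $Z(A_\sigma)$ in place of $y_\sigma$. The same estimates hold for $g_\sigma$.

It remains, for fixed $q$ and fixed $\sigma_1,\dots,\sigma_q$, to compare the means of the Lipschitz function $\log(q^{-1}\sum_ie^{\beta w_i})$ at $w_i=Z(A_{\sigma_i})$ and at $w_i=g_{\sigma_i}$. Take any sequence of such configurations with $n\to\infty$ and $\delta\to0$. Along a subsequence, the two covariance matrices have a common limit. By Lemma A.6 and the Cramér–Wold device, the two vectors then have the same normal limit. Both are bounded in $L^2$, so the difference of the means tends to zero. This proves the required uniformity. ∎

Call a family of symmetric matrices $\{A_l(\sigma):0\le l<p,\ \sigma\in\mathcal S_n\}$ *admissible* if

- $\log|\mathcal S_n|=O(n)$;
- each $A_l(\sigma)$ is a function of $e_1,\dots,e_l$;
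- $\mathbb P(\max_{l,\sigma}\|A_l(\sigma)\|>\kappa)\to0$ for some constant $\kappa$.

For such a family put $M_A(\sigma)=n^{-1/2}\sum_{l<p}Z_{l+1}(A_l(\sigma))$.

**Proposition A.3.** *Let the family be admissible.*

*(i) We have $\max_\sigma\sum_lZ_{l+1}(A_l(\sigma))^2=O_p(n)$.*

*(ii) Suppose that $\langle A_l(\sigma),A_l(\sigma')\rangle=C_l(\sigma,\sigma')+o_p(1)$ uniformly in $l,\sigma,\sigma'$, with $C_l$ non-random. Let $G$ be a centered Gaussian process such that, uniformly,*
$$
\mathbb E(G_\sigma-G_{\sigma'})^2=\frac1n\sum_l\{C_l(\sigma,\sigma)+C_l(\sigma',\sigma')-2C_l(\sigma,\sigma')\}+o(1).
$$
*Then $\max(M_A+\pi)=\mathbb E\max(G+\pi)+o_p(\sqrt n)$ for any non-random $\pi$. The same holds for minima.*

*Proof.* Replace $A_l(\cdot)$ by zero whenever its norm bound fails. We may thus assume that the bound always holds.

(i) Applying $Z(A)=\kappa Z(I)-Z(\kappa I-A)$ to $A$ and $-A$ gives
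$$
|Z(A)|\le\kappa|Z(I)|+Z(\kappa I-A)_-+Z(\kappa I+A)_- .
$$
The sum $\sum_lZ_{l+1}(I)^2$ has mean $O(n)$. By Lemma A.1 and successive conditioning, there is $a'>0$ such that
$$
\mathbb E\exp\Big\{a'\sum_lZ_{l+1}(\kappa I\pm A_l(\sigma))_-^2\Big\}\le2^p .
$$
A union bound over $\sigma$ proves (i).

(ii) We use a Lindeberg replacement, as is done for free energies by Carmona and Hu (2006), but replace a whole response at each step. By bounded convergence and Lemma A.7(ii), we may take $C_l(\sigma,\sigma')=\mathbb E\langle A_l(\sigma),A_l(\sigma')\rangle$ and $G=n^{-1/2}\sum_lg_l$. Here the $g_l$ are independent Gaussian processes with covariances $C_l$, independent of $E$.

Fix $\beta>0$ and define
$$
\Phi_l=\mathbb E_g\log\sum_\sigma\exp\beta\Big\{\sum_{i<l}Z_{i+1}(A_i(\sigma))+\sum_{i\ge l}g_i(\sigma)+\sqrt n\,\pi(\sigma)\Big\}.
$$
Let $\nu$ be proportional to the exponential above with $g_l$ omitted. It is independent of $(e_{l+1},g_l)$, and
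$$
\Phi_{l+1}-\Phi_l=\mathbb E_g\big[\log\nu(e^{\beta Z_{l+1}(A_l)})-\log\nu(e^{\beta g_l})\big].
$$
By Lemma A.2, these increments have bounded second moments. Their conditional means given $e_1,\dots,e_l$ tend to zero in $L^1$, uniformly in $l$. The remaining martingale has variance $O(n)$, so $\Phi_p-\Phi_0=o_p(n)$.

Finally, $\Phi_p/(\beta\sqrt n)$ and $\Phi_0/(\beta\sqrt n)$ are within $\log|\mathcal S_n|/(\beta\sqrt n)$ of $\max(M_A+\pi)$ and $\mathbb E\max(G+\pi)$, respectively. Let $n\to\infty$ and then $\beta\to\infty$. For minima, change signs. ∎

### A.2. Proof of Theorem 2.1

We first compute the conditional covariances, with a failure probability small enough to cover all pairs of models.

**Lemma A.4.** *Let $y_1,\dots,y_d\in\mathbb R^n$ have i.i.d. entries from a fixed standardized law with finite fourth moment. Let $R,\tilde R$ be non-random projections of rank at least $d+\eta n$, and let $J,\tilde J\subset[d]$. Let $R^J$ project onto the part of the range of $R$ orthogonal to $\{y_i:i\in J\}$, and define $\tilde R^{\tilde J}$ likewise. Put $u_0=u(R,\tilde R)$. For large $n$, outside an event of probability at most $\exp(-n\sqrt{\log n}/3)$,*
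$$
\Big|u(R^J,\tilde R^{\tilde J})-\frac{u_0}{1-u_0|J\cap\tilde J|/n}\Big|
+\big|v(R^J,\tilde R^{\tilde J})-v(R,\tilde R)\big|\le\frac K{\sqrt{\log n}} .
$$

*Proof.* Reveal the vectors one at a time. Denote the current projections again by $R,\tilde R$, their ranks by $r,\tilde r\ge\eta n$, and their diagonal parts by $D,\tilde D$. An update by $y$ replaces $R$ with $R-Ryy'R/(y'Ry)$, unless $Ry=0$. The quantities $u$ and $v$ stay in $[0,1/\eta]$ and change by $O(1/n)$ at every step.

Call a step *good* if $\sum_i(Ry)_i^2(\tilde Ry)_i^2\le n^{7/4}$ and $|y'By-\operatorname{tr}B|\le n^{3/4}$ for each
$$
B\in\{R,\ \tilde R,\ R\tilde R,\ R\tilde RR,\ \tilde RR\tilde R,\ R\tilde DR,\ \tilde RD\tilde R\}.
$$
By the Markov and Chebyshev inequalities, a step is bad with conditional probability at most $Kn^{-1/2}$. The probability of more than $n/\sqrt{\log n}$ bad steps is therefore at most
$$
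2^n(Kn^{-1/2})^{n/\sqrt{\log n}}\le\exp(-n\sqrt{\log n}/3).
$$

Let $T=\operatorname{tr}(R\tilde R)$ and $S=\operatorname{tr}(R\circ\tilde R)$. A good step that updates both projections replaces $T$ by
$$
T-\frac{y'R\tilde RRy}{y'Ry}-\frac{y'\tilde RR\tilde Ry}{y'\tilde Ry}+\frac{(y'R\tilde Ry)^2}{y'Ry\;y'\tilde Ry}
=T-\frac Tr-\frac T{\tilde r}+\frac{T^2}{r\tilde r}+O(n^{-1/4}).
$$
It replaces $S$ by
$$
S-\frac{y'R\tilde DRy}{y'Ry}-\frac{y'\tilde RD\tilde Ry}{y'\tilde Ry}+\frac{\sum_i(Ry)_i^2(\tilde Ry)_i^2}{y'Ry\;y'\tilde Ry}
=S-\frac Sr-\frac S{\tilde r}+O(n^{-1/4}).
$$
Both ranks drop by one. Hence $u$ changes by $u^2/n+O(n^{-5/4})$, and $v$ changes by $O(n^{-5/4})$. If only one projection is updated, only its own correction term appears, and both $u$ and $v$ change by $O(n^{-5/4})$.

After $b$ common updates, the number $u_0/(1-u_0b/n)$ is at most $1/\eta$, because $u_0\le n/(d+\eta n)$. It obeys the same recursion as $u$, up to $O(n^{-2})$. The discrete Gronwall inequality finishes the proof. ∎

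Take $A_l(\mathbf j)=nR_l(\mathbf j)/\operatorname{tr}R_l(\mathbf j)$, which is an admissible family. Apply Lemma A.4 to $Q_{\mathbf i}$, $Q_{\mathbf j}$ and $e_1,\dots,e_l$, with a union bound over at most $p4^k$ choices. Writing $u,v$ for their values at $(Q_{\mathbf i},Q_{\mathbf j})$, we get, uniformly,
$$
\langle A_l(\mathbf i),A_l(\mathbf j)\rangle=\frac{2u}{1-lu/n}+\tau v+o_p(1). \tag{A.2}
$$
Summing the main terms over $l$ and dividing by $n$ gives (2.2), up to $O(1/n)$. The kernel (2.2) equals $c_n(2u+\tau v)+2\sum_{r\ge2}(c_nu)^r/r$. It is positive semidefinite, because $2u+\tau v$ is a covariance and $u$ is a Gram kernel.

We now linearize (2.1), following Girko's method of perpendiculars (see Nguyen and Vu, 2014). Each factor in (2.1) is a Schur complement in a principal submatrix of $E'Q_{\mathbf j}E\succeq E'QE$. On $\Omega_n$ it is therefore at least $\eta n$, and $\operatorname{tr}R_l(\mathbf j)=n-|\mathbf j|-l$. Since $|\log(1+x)-x|\le Kx^2$ for $x\ge\eta-1$, Proposition A.3(i) gives
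$$
\sum_l\log\frac{e_{l+1}'R_l(\mathbf j)e_{l+1}}{n-|\mathbf j|-l}
=\sum_l\log\{1+n^{-1/2}Z_{l+1}(A_l(\mathbf j))\}=M_A(\mathbf j)+O_p(1),
$$
uniformly on $\mathcal J$. The variable $M_A([k])$ has bounded variance, so
$$
\max_{\mathbf j\in\mathcal J}|\mathcal W_{\mathbf j}-\mu_n(|\mathbf j|)-M_A(\mathbf j)|=O_p(1). \tag{A.3}
$$
Proposition A.3(ii) completes the proof. ∎

### A.3. Proof of Theorem 3.1(i)

**The design.** Apply Lemma A.4 to the standardized columns of $X$, with $R=\tilde R=I$. A nonzero mean changes each $Q_{\mathbf j}$ by at most $2$ in trace norm, since the centered and uncentered columns have the same span once the vector of ones is adjoined. Also $X'X\succeq X'(I-n^{-1}\mathbf 1\mathbf 1')X$, to which Lemma A.5 applies. Thus, with probability tending to one and uniformly in $\mathbf i,\mathbf j$,
$$
\begin{gathered}
u(Q_{\mathbf i},Q_{\mathbf j})=\frac1{1-|\mathbf i\cap\mathbf j|/n}+o(1),\qquad v(Q_{\mathbf i},Q_{\mathbf j})=1+o(1),\\
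\lambda_{\min}(X'X)\ge n/K,\qquad \max_j\|x_j\|^2\le Kn .
\end{gathered} \tag{A.4}
$$
By independence, it suffices from now on to treat non-random designs satisfying (A.4). Then (A.2) becomes
$$
\langle A_l(\mathbf i),A_l(\mathbf j)\rangle=f_l\Big(\frac{|\mathbf i\cap\mathbf j|}n\Big)+o_p(1),
\qquad f_l(w)=\frac2{1-w-l/n}+\tau, \tag{A.5}
$$
and $n^{-1}\sum_lf_l'(w)\to\vartheta(w)$ uniformly.

Let $N=k-k_*$. Encode a model by $\sigma\in\{-1,1\}^N$, with $+1$ for each retained spurious variable. Then $\mathcal J_m$ is the slice on which the mean of the coordinates equals some $\bar s_N\to\bar s:=2s-1$. Let $H_N$ be centered Gaussian with covariance $N\xi(\sigma\cdot\sigma'/N)$.

For $\mathbf i,\mathbf j\in\mathcal J_m$ put $\Delta=|\mathbf i\setminus\mathbf j|/n$, so that $\sigma\cdot\sigma'/N=1-4n\Delta/N$. The increments of $N^{-1/2}H_N$ have variance $2\int_{t-\Delta}^t\vartheta(w)\,dw+o(1)$, as required by (A.5). Let $F_N(x)$ be the expected maximum of $H_N/N$ on the slice with mean $x$. By Proposition A.3 and (A.3),
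$$
\mathcal G(\hat{\mathbf j}^E)=\sqrt\alpha\,F_N(\bar s_N)+o_p(1).
$$

**The limit.** There are only $N+1$ slices. Gaussian concentration and Lemma A.8 therefore give
$$
\max_x\{F_N(x)+hx\}\to\mathcal P(h). \tag{A.6}
$$
Hence $\mathcal P$ is convex and $\mathcal P(h)-|h|$ is bounded.

Each $\Psi_\gamma(0,\cdot)$ is 1-Lipschitz, so each function of $h$ inside the infimum (3.1) has second derivative at most $\xi'(0)^{-1/2}$. Thus $\mathcal P$ is also semiconcave, and so it is continuously differentiable. Choose $h$ with $\mathcal P'(h)=\bar s$. Every limit point of maximizers in (A.6) is a subgradient of $\mathcal P$ at $h$, and so equals $\bar s$.

A point of slice $x$ can be moved to slice $x'$ by $N|x-x'|/2$ sign changes. This changes $H_N$ by a Gaussian variable with variance at most $KN|x-x'|$. Taking the maximum over at most $2^N$ points gives $|F_N(x)-F_N(x')|\le K|x-x'|^{1/2}$. Consequently $F_N(\bar s_N)\to\mathcal P(h)-h\bar s$, which is the stated infimum.

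**The lower bound in (3.2).** On the slice,
$$
\sigma\cdot\sigma'/N-\bar s_N^2=N^{-1}\sum_i(\sigma_i-\bar s_N)(\sigma_i'-\bar s_N)
$$
is a Gram kernel bounded by $1-\bar s_N^2$. The Taylor coefficients of $\xi$ at $\bar s_N^2$ are nonnegative. So $H_N$ is, in law, the sum of $\xi'(\bar s_N^2)^{1/2}\sum_i\zeta_i(\sigma_i-\bar s_N)$ and an independent centered process. Evaluating at the maximizer of the first term gives $\lim F_N(\bar s_N)\ge2\varphi(z)\xi'(\bar s^2)^{1/2}$. Since $\xi'(\bar s^2)=\alpha\vartheta(st)/4$, the bound follows.

**The strict upper bound.** Take $h=-z\sqrt{\xi'(1)}$. The choice $\gamma=0$ gives the value
$$
\mathbb E\big|h+\sqrt{\xi'(1)}\,\zeta\big|-h\bar s=2\varphi(z)\sqrt{\xi'(1)}=\varphi(z)\sqrt{\alpha\vartheta(t)} .
$$
We lower it by inserting a jump near $1$, an idea used by Auffinger, Chen and Zeng (2020). Take $\gamma=\epsilon\mathbf 1_{[q,1)}$, and put $b^2=\xi'(1)-\xi'(q)$ and $V=h+\sqrt{\xi'(q)}\,\zeta$. Let $\zeta'$ be an independent copy of $\zeta$. By the Cole–Hopf transformation, the first term in (3.1) is
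$$
\frac1\epsilon\mathbb E\log\mathbb E\big[e^{\epsilon|V+b\zeta'|}\,\big|\,V\big]
=\mathbb E|V+b\zeta'|+\frac\epsilon2\,\mathbb E\operatorname{Var}\big(|V+b\zeta'|\,\big|\,V\big)+O(\epsilon^2).
$$
The conditional variance is always at most $b^2$. For some constant $a>0$ and all $q$ near $1$, it is at most $(1-a)b^2$ on the event $|V|\le b$, and this event has probability at least $ab$.

On the other hand, $\int_q^1x\xi''(x)\,dx\ge qb^2$ and $1-q\le b^2/\xi''(0)$. The total coefficient of $\epsilon/2$ is therefore at most $b^2\{b^2/\xi''(0)-a^2b\}$. This is negative for $q$ close to $1$, so a small $\epsilon$ gives the strict inequality. ∎

### A.4. Proof of Theorem 3.1(ii)

**Step 1. Linearizing sums of KOO statistics.** Write $R_l=R_l([k])$, $r_l=n-k-l$ and $d=k-m$. Let $E_l=(e_1,\dots,e_l)$ and $W_l=(X,E_l)$. On $\Omega_n$, the upper left $k\times k$ block of $(W_l'W_l)^{-1}$ is
$$
V_l=V_0+V_0X'E_l(E_l'QE_l)^{-1}E_l'XV_0\preceq(1+4/\eta)V_0,\qquad V_0=(X'X)^{-1}.
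$$
By (A.4), $\|V_l\|\le K/n$ and $(V_l)_{jj}\ge\|x_j\|^{-2}\ge1/(Kn)$. So the correlation matrix $\Gamma_l$ of $V_l$ satisfies $\|\Gamma_l\|\le K$.

Let $a_{jl}$ be the normalized $j$th column of $W_l(W_l'W_l)^{-1}$. These vectors have Gram matrix $\Gamma_l$. For $D\subset[k]$ we have $R_l([k]\setminus D)=R_l+P_D$, where $P_D$ projects onto the span of $\{a_{jl}:j\in D\}$. For spurious $j$, (2.1) thus gives
$$
\log(1+\mathcal K_j)=\sum_l\log\Big\{1+\frac{(a_{jl}'e_{l+1})^2}{e_{l+1}'R_le_{l+1}}\Big\}.
$$
Replacing each $\log(1+x)$ by $x$ costs, summed over all $j$, at most $Kn^{-2}\sum_{j,l}(a_{jl}'e_{l+1})^4=O_p(1)$.

For $\mathbf j\in\mathcal J_m$ define the traceless matrices
$$
B_l(\mathbf j)=\frac n{r_l}\Big(\sum_{j\notin\mathbf j}a_{jl}a_{jl}'-\frac d{r_l}R_l\Big),
$$
with $B_l=0$ if $W_l$ is rank deficient. This family is admissible, and
$$
\sum_{j\notin\mathbf j}\frac{(a_{jl}'e_{l+1})^2}{e_{l+1}'R_le_{l+1}}
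=\frac d{r_l}+\frac{Z_{l+1}(B_l(\mathbf j))}{\sqrt n}\cdot\frac{r_l}{e_{l+1}'R_le_{l+1}} .
$$
On $\Omega_n$ the last factor is within $Kn^{-1/2}|Z_{l+1}(R_l)|$ of one. Put $b_n=\sum_l1/r_l$. Proposition A.3(i) and the Cauchy–Schwarz inequality give, uniformly on $\mathcal J_m$,
$$
\sum_{j\notin\mathbf j}\{\log(1+\mathcal K_j)-b_n\}=M_B(\mathbf j)+O_p(1). \tag{A.7}
$$
The left side is minimized by $\hat{\mathbf j}^K$.

**Step 2. Covariances.** We obtain these by differentiating (A.5). Let $D$ be a uniformly random subset of $[k]\setminus\mathbf j$ of size $\epsilon d$, where $\epsilon$ is small and is rounded so that $\epsilon d$ is an integer. Then
$$
A_l([k]\setminus D)-A_l([k])=\frac n{r_l+\epsilon d}\Big(P_D-\frac{\epsilon d}{r_l}R_l\Big).
$$
Let $\Gamma_D$ be the principal submatrix of $\Gamma_l$ on $D$. Two given indices both lie in $D$ with probability at most $\epsilon^2$, so
$$
\mathbb E_D\Big\|P_D-\sum_{j\in D}a_{jl}a_{jl}'\Big\|_1
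=\mathbb E_D\|I-\Gamma_D\|_1\le\sqrt{\epsilon d}\;\epsilon\|\Gamma_l\|_F\le K\epsilon^{3/2}n .
$$
Hence, on $\Omega_n$,
$$
\big\|B_l(\mathbf j)-\epsilon^{-1}\mathbb E_D\{A_l([k]\setminus D)-A_l([k])\}\big\|_1\le K\sqrt\epsilon\,n. \tag{A.8}
$$

We also have $|\langle A,B\rangle|\le K\|A\|_1\|B\|/n$. Combine this with (A.8), (A.5) and Taylor's formula, letting $n\to\infty$ and then $\epsilon\to0$. Uniformly in $l$, $\mathbf i\in\mathcal J_m$ and $\mathbf j\in\mathcal J$,
$$
\langle B_l(\mathbf i),A_l(\mathbf j)\rangle=-\frac{|\mathbf j\setminus\mathbf i|}n\,f_l'\Big(\frac{|\mathbf j|}n\Big)+o_p(1).
$$
This holds for models $\mathbf j$ of every size, so (A.8) can be applied again in the second argument. For $\mathbf i,\mathbf j\in\mathcal J_m$ we get, uniformly,
$$
\langle B_l(\mathbf i),B_l(\mathbf j)\rangle=\frac{k-|\mathbf i\cup\mathbf j|}n\,f_l'(\alpha_n)+\frac{d^2}{n^2}f_l''(\alpha_n)+o_p(1).
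$$

**Step 3. Perturbing the KOO objective.** Apply Proposition A.3 to $B+\lambda A$, where $|\lambda|$ is small. Put $\theta_\lambda=\vartheta(\alpha)+2\lambda\vartheta(t)$. By Step 2, the required increment variance is
$$
2\Delta\theta_\lambda+2\lambda^2\int_{t-\Delta}^t\vartheta(w)\,dw+o(1).
$$
It is realized by $(\theta_\lambda/n)^{1/2}\sum_{j\in\mathbf j}\zeta_j+\lambda N^{-1/2}H_N$, with independent terms. The increment variances of this process lie between $2\Delta\theta_\lambda$ and $2\Delta(\theta_\lambda+K\lambda^2)$.

Now $\mathbb E\min_{\mathcal J_m}\sum_{j\in\mathbf j}\zeta_j=-\{\alpha\varphi(z)+o(1)\}n$. The Sudakov–Fernique inequality therefore gives
$$
n^{-1/2}\min_{\mathcal J_m}(M_B+\lambda M_A)=-\alpha\varphi(z)\sqrt{\theta_\lambda}+O(\lambda^2)+o_p(1). \tag{A.9}
$$
By (A.7), $M_B(\hat{\mathbf j}^K)=\min M_B+O_p(1)$. Using (A.9) at $\lambda$ and at $0$,
$$
\frac{\lambda M_A(\hat{\mathbf j}^K)}{\sqrt n}\ge\frac{\min(M_B+\lambda M_A)-M_B(\hat{\mathbf j}^K)}{\sqrt n}
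=-\lambda g_K+O(\lambda^2)+o_p(1).
$$
Let $\lambda$ tend to zero from both sides. Then $M_A(\hat{\mathbf j}^K)/\sqrt n\to-g_K$ in probability, and (A.3) completes the proof. ∎

### A.5. Proof of Corollary 3.2

The two bounds on $g_K/g_E$ follow from Theorem 3.1. The function $\vartheta$ is log-convex and strictly increasing, and $2t-\alpha<t^2/\alpha=st$. Hence
$$
\vartheta(t)^2\le\vartheta(\alpha)\vartheta(2t-\alpha)<\vartheta(\alpha)\vartheta(st).
$$
Both bounds tend to $\{\vartheta(0)/\vartheta(\alpha)\}^{1/2}$ as $s\to0$, and the lower bound always exceeds this value. This identifies the infimum.

For the last claim, apply Proposition A.3 to $A_l(\mathbf i)-A_l(\mathbf j)$, indexed by the pairs in $\mathcal J_m$ with $|\mathbf i\triangle\mathbf j|\le\delta n$. There are at most $4^k$ pairs, and the corresponding Gaussian variables have variance at most $K\delta$. So the gains within any such pair differ by at most $K\sqrt\delta+o_p(1)$, uniformly. For small $\delta$ this is less than $g_E-g_K$. ∎

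### A.6. Proof of Theorem 3.3(i)

It suffices to consider sequences $i=i_n$ for which $i/n$ converges. If the limit is $t$, both selections omit only $o(n)$ of the available variables, and there is nothing to prove. Otherwise we may relabel $i$ as $k$.

For spurious $j$ put $y_j=\sqrt n\{\log(1+\mathcal K_j)-b_n\}$. By (A.7) and (A.9) with $\lambda=0$, the sum of the smallest $\lfloor(1-s)k\rfloor$ of the $y_j$, divided by $k$, tends in probability to $-\sqrt{\vartheta(\alpha)}\,\varphi(z)$. This holds for every $s\in(0,1)$. These partial sums form the integrated empirical quantile function, which is convex, so the quantile functions converge as well. Thus the empirical law of the $y_j$ tends to $N(0,\vartheta(\alpha))$ in probability.

By (2.1) and the cofactor formula, $1+\mathcal K_j=(V_p)_{jj}/(V_0)_{jj}$. Withdrawing $x_k$ multiplies $(V_l)_{jj}$ by $1-(\Gamma_l)_{jk}^2$. The new diagonal entry is still at least $\|x_j\|^{-2}$, so this factor is bounded away from zero. On $\Omega_n$, the sum of the absolute changes in the $y_j$ is therefore at most
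$$
K\sqrt n\sum_{j<k}\{(\Gamma_0)_{jk}^2+(\Gamma_p)_{jk}^2\}\le K\sqrt n .
$$
So all but $O(n^{3/4})$ of the $y_j$ move by at most $n^{-1/4}$. Their limiting law has a positive continuous density. Both selection thresholds therefore converge to the same number, and only $o_p(n)$ variables change sides. Bounded convergence gives the claim. ∎

### A.7. Some useful lemmas

**Lemma A.5** (Yin, Bai and Krishnaiah, 1988; Bai and Silverstein, 1999, Theorem 1.2). *Let $E$ satisfy (C2), and let $Q$ be a non-random orthogonal projection. If $p/n\to c>0$ and $\operatorname{tr}Q/n\to b>c$, then, in probability,*
$$
\|E\|^2/n\to(1+\sqrt c)^2,\qquad \lambda_{\min}(E'QE)/n\to(\sqrt b-\sqrt c)^2 .
$$

**Lemma A.6** (Bai and Yao, 2008, Section 7, applied along subsequences). *Assume (C2). If $A_n$ are non-random symmetric matrices of bounded norm and $\langle A_n,A_n\rangle\to\theta$, then $Z(A_n)$ converges in law to $N(0,\theta)$.*

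**Lemma A.7.** *(i)* (Maurey and Pisier; see Pisier, 1986.) *For $g\sim N(0,I_n)$ and Lipschitz $f$,*
$$
\mathbb Ee^{f(g)-\mathbb Ef(g)}\le\mathbb Ee^{\pi^2\|\nabla f(g)\|^2/8}.
$$

*(ii)* (Sudakov and Fernique; Chatterjee, 2005.) *Let $G,G'$ be Gaussian vectors indexed by $\mathcal S$, with equal means. Put $D_{\sigma\sigma'}=\mathbb E(G'_\sigma-G'_{\sigma'})^2-\mathbb E(G_\sigma-G_{\sigma'})^2$. Then*
$$
|\mathbb E\max G-\mathbb E\max G'|\le\big(\max|D_{\sigma\sigma'}|\,\log|\mathcal S|\big)^{1/2}.
$$
*If all $D_{\sigma\sigma'}\ge0$, then $\mathbb E\max G\le\mathbb E\max G'$.*

**Lemma A.8** (Panchenko, 2014; Auffinger and Chen, 2017; stated with a random external field in Sellke, 2021, Theorem 1). *Let $\xi$ be a nonlinear power series with $\xi(0)=0$ and nonnegative, exponentially decaying coefficients. Let $H_N$ be centered Gaussian on $\{-1,1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. Then each $\Psi_\gamma(0,\cdot)$ is 1-Lipschitz, and*
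$$
\frac1N\,\mathbb E\max_\sigma\Big\{H_N(\sigma)+h\sum_i\sigma_i\Big\}\to\mathcal P(h).
$$

## References

Aizenman, M., Sims, R. and Starr, S. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68, 214403.

Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.* 45.

Auffinger, A., Chen, W.-K. and Zeng, Q. (2020). The SK model is infinite step replica symmetry breaking at zero temperature. *Comm. Pure Appl. Math.* 73.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022). Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. *Bernoulli* 28.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2026). KOO approach for scalable variable selection problem in large-dimensional regression. *Statist. Sinica* 36, 783–803. Numbering follows arXiv:2303.17230.

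Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

Bai, Z. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27.

Bai, Z. and Yao, J. (2008). Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. H. Poincaré Probab. Statist.* 44.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* 24.

Cai, T. T., Jiang, T. and Li, X. (2021). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

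Chen, W.-K., Handschy, M. and Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields* 171.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. *Ann. Probab.* 45.

Dong, Z., Jiang, T., Pham, T. and Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

Dumitriu, I. and Paquette, E. (2018). Spectra of overlapping Wishart matrices and the Gaussian free field. *Random Matrices Theory Appl.* 7.

Nguyen, H. H. and Vu, V. (2014). Random matrices: law of the determinant. *Ann. Probab.* 42.

Nishii, R., Bai, Z. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.* 18.

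Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Stat.* 14.

Panchenko, D. (2014). The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Sakurai, T., Yamada, T. and Fujikoshi, Y. (2025). A modified KOO method for selection of variables in large-dimensional regression and estimation of its selection probability. Technical Report 25-01, Hiroshima University.

Sellke, M. (2021). Optimizing mean field spin glasses with external field. arXiv:2105.03506.

Yin, Y. Q., Bai, Z. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.
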